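# THE SHARP GROWTH RATE OF THE INVERSE BUNCH–PARLETT FACTOR AND THE COMPLEXITY OF A TRUST REGION METHOD WITH CURVILINEAR SEARCHES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a constant factor, how large the inverse of the triangular factor in the Bunch–Parlett factorization of an $n\times n$ symmetric matrix can be. For every pivot threshold $\theta\in[1/3,2/3]$, the worst case is $\Theta(\lambda^n)$, where $\lambda>2$ solves $\lambda^2(\lambda-2)=1/\theta-1$. The standard threshold gives $\lambda=2.1244\ldots$, and no threshold achieves the base 2 of the pivoted Cholesky factorization. We apply this to the adaptive nonmonotonic trust region method of Zhou and Sun. For the standard threshold, fixed algorithmic parameters and large $n$, its worst-case iteration count is $\Theta(n^2\lambda^{2n}\epsilon^{-2})$ for gradient tolerances $\epsilon\le1/10$, when the Hessians, the model matrices and the initial optimality gap are bounded by one. The lower bound holds with exact Hessians.

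*Mathematics subject classification:* 65F05, 65K05, 90C30.

*Key words:* Bunch–Parlett factorization, Preconditioned gradient path, Trust region method, Worst-case complexity.

## 1. Introduction

We are concerned with the problem

$$\min_{x\in R^n}f(x),\tag{1.1}$$

in which $f$ is smooth and may be nonconvex.

Bulteau and Vial [3] minimize a quadratic model of $f$ along curves computed from the eigensystem of the model matrix $B$. Xu and Zhang [16] replace that eigensystem by the cheaper Bunch–Parlett factorization $PBP^T=LDL^T$ [4], and use $L$ as a preconditioner. Zhou and Sun [17] combine this preconditioner with an adaptive radius and a nonmonotone curvilinear search, and prove that $\liminf\|\nabla f(x_k)\|=0$. Their analysis rests on bounds

$$\|L\|\le c_2,\qquad\|L^{-1}\|\le c_4\tag{1.2}$$

that do not depend on $B$ [17, (2.3)]. These bounds do depend on $n$. We ask for the best value of $c_4$, and for the best quantitative form of the convergence theorem.

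The published estimates of $c_4$ that we know use only the size of the multipliers. With the standard threshold, these are at most $2.781$, which gives the exponential rate $3.781^n$; see Slapničar [15], Cheng and Higham [7], and Fang and O'Leary [9]. Counting a $2\times2$ pivot as two steps lowers the base to $2.562$ (Remark 3.7). In the other direction, Kahan's example [12] gives the base 2, which is sharp for positive semidefinite matrices; see Higham [11]. To our knowledge, the correct base for indefinite matrices has not been determined. The results of Druinsky and Toledo [8] and of Shah and Urschel [14] concern a different quantity, the growth of the entries of the Schur complements.

For optimization methods, Cartis, Gould and Toint [5] show that steepest descent and Newton's method can need essentially $\epsilon^{-2}$ iterations. Cartis, Sampaio and Toint [6] prove $O(\epsilon^{-2})$ bounds for nonmonotone gradient-related methods. These results do not determine the cost of the preconditioner as $n$ grows. The role of the conditioning of $L$ in modified Newton methods goes back to Moré and Sorensen [13].

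We show that, for the standard threshold and $n\ge2$, the best $c_4$ lies between $\lambda^n/5$ and $6\lambda^n$, where

$$\lambda^2(\lambda-2)=\frac{\sqrt{17}-3}{2},\qquad\lambda=2.1244\ldots.$$

The lower bound comes from a Kahan-type matrix whose pivots alternate in sign. The upper bound comes from an inequality that couples two consecutive pivots. We then show that the iteration count of the method in [17] can be as large as the square of the worst condition number of $L$ times $\epsilon^{-2}$, and no larger, up to constants.

Section 2 recalls the factorization and the algorithm. Section 3 determines the growth of $L^{-1}$, and Section 4 gives the matching complexity bounds. Section 5 concludes.

## 2. The Factorization and the Algorithm

Arithmetic is exact throughout, and $\|\cdot\|$ is the $l_2$ norm.

Fix a threshold $\theta\in(0,1)$. At each stage of the Bunch–Parlett factorization, let $S$ be the active matrix, that is, the current Schur complement. Put $\mu_0=\max|S_{ij}|$ and $\mu_1=\max|S_{ii}|$. If $\mu_1\ge\theta\mu_0$, the pivot is a diagonal entry of modulus $\mu_1$. Otherwise it is a $2\times2$ principal submatrix whose off-diagonal entry has modulus $\mu_0$. Ties are broken arbitrarily. If $S=0$, the remaining pivots are $1\times1$ zeros with zero multipliers. The result is

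$$PBP^T=LDL^T,\tag{2.1}$$

with $P$ a permutation matrix, $L$ unit lower triangular and $D$ block diagonal. The diagonal blocks of $L$ that correspond to those of $D$ are identity matrices.

The multipliers are bounded by $1/\theta$ at a $1\times1$ pivot and by $1/(1-\theta)$ at a $2\times2$ pivot [4]. For the standard threshold $\theta_0=(1+\sqrt{17})/8$, this gives $\|L\|\le3n$. We write $\Lambda_n(\theta)$ for the supremum of $\|L^{-1}\|$ over all such factorizations of real symmetric matrices of order $n$.

At an iterate $x_k$, let $g_k=\nabla f(x_k)$ and factorize the model matrix $B_k$ as in (2.1). Set

$$\widehat g_k=L_k^{-1}P_kg_k,\qquad\widehat q_k(d)=f(x_k)+\widehat g_k^Td+\tfrac12d^TD_kd.$$

The preconditioned modified gradient path begins with

$$\Gamma_k(\tau)=-\int_0^{t(\tau)}e^{-sD_k}\widehat g_k\,ds,\qquad t(\tau)=\frac{\tau}{1-\tau},\qquad0\le\tau<1.\tag{2.2}$$

If the limit $\Gamma_k(1)$ exists and $D_k$ has a negative eigenvalue, the path continues as $\Gamma_k(1)+(\tau-1)u$, where $u$ is a unit eigenvector for the least eigenvalue. If the limit exists and $D_k$ has no negative eigenvalue, the path ends there. In an eigenbasis of $D_k$, one sees that $\|\Gamma_k\|$ increases and $\widehat q_k(\Gamma_k)$ decreases along the path.

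Put $\delta_k(\tau)=P_k^TL_k^{-T}\Gamma_k(\tau)$. Let $\widehat D_k$ be obtained from $D_k$ by replacing each eigenvalue $d$ by $\max\{\nu,d\}$. The safeguard $\nu$ is called $\varepsilon$ in [17].

**Algorithm 2.1** (Zhou and Sun [17]).

*Step 0.* Choose $x_0$, $\eta>0$, $\gamma\in(0,1/2)$, $\alpha\in(0,1)$, $\nu\in(0,1]$, $\epsilon>0$ and an integer $M\ge0$. Set $k=0$.

*Step 1.* Stop if $\|g_k\|\le\epsilon$. Otherwise put $f_{l(k)}=\max_{0\le j\le\min\{k,M\}}f(x_{k-j})$.

*Step 2.* Form $\Gamma_k$ and the radius $\Delta_k=\|\widehat D_k^{-1}\|\,\|\widehat g_k\|$. Let $\tau_k$ solve $\|\Gamma_k(\tau)\|=\Delta_k$, or let $\tau_k=1$ if the path ends inside the trust region.

*Step 3.* Take $\tau_k^*=\tau_k$ if

$$r_k=\frac{f_{l(k)}-f(x_k+\delta_k(\tau_k))}{f_{l(k)}-\widehat q_k(\Gamma_k(\tau_k))}\ge\eta.$$

Otherwise let $\tau_k^*$ be the first $\tau$ among $\tau_k,\alpha\tau_k,\alpha^2\tau_k,\ldots$ for which

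$$f(x_k+\delta_k(\tau))\le f_{l(k)}-\gamma(1-e^{-\tau})\|\widehat g_k\|^2.\tag{2.3}$$

*Step 4.* Set $x_{k+1}=x_k+\delta_k(\tau_k^*)$, increase $k$ by one and return to Step 1.

**Remark 2.2.** In [17, Remark 2.2], the endpoint is taken whenever $D_k$ is positive definite, and is labelled $\tau=\infty$. Backtracking needs a finite label, and every $\tau\ge1$ describes that point. Our results also hold under this convention with any finite label $\tau\ge1$. The upper bound uses only a lower estimate of $\tau_k$, and the examples use indefinite model matrices.

## 3. Growth Analysis of the Inverse Factor

Put $b=1/\theta$, and let $\lambda=\lambda(\theta)>2$ solve $\lambda^2(\lambda-2)=b-1$. Then

$$(\lambda-1)^2=1+\frac{b-1}{\lambda},\qquad2(1+\sqrt b)\le\lambda^2.\tag{3.1}$$

The inequality follows from the identity $(\lambda^2/2-1)^2-b=\lambda^2(\lambda-2)^2/4$.

For the upper bound we may assume $P=I$. Fix an index $m$ and let $v^T$ be row $m$ of $L^{-1}$, so that $L^Tv=e_m$. Call the pivot block containing $m$ the *terminal block*. Then $v_m=1$, and all other entries of $v$ in or after that block are zero.

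Consider a stage before the terminal block, with pivot $E$. Partition the active matrix and the corresponding trailing part of $v$ as

$$S=\begin{pmatrix}E&Q^T\\Q&A\end{pmatrix},\qquad\widetilde v=\begin{pmatrix}y\\w\end{pmatrix}.$$

The trailing submatrices $\widetilde L,\widetilde D$ satisfy $S=\widetilde L\widetilde D\widetilde L^T$ and $\widetilde L^T\widetilde v=e_m$. Hence $S\widetilde v=\widetilde L\widetilde De_m$ vanishes in every row before the terminal block. In particular,

$$Ey+Q^Tw=0,\qquad(Qy+Aw)_i=0\quad\text{if }w_i\ne0\text{ and }i\ne m.\tag{3.2}$$

Write $Y=\|y\|_1$ and $V=\|w\|_1\ge1$. The next three lemmas bound $Y$. They are trivial when $S=0$, since then $y=0$.

**Lemma 3.1.** *If $E$ is $1\times1$, then $Y\le\sqrt b\,V+b$.*

*Proof.* Divide $S$ by the pivot. Then $E=1$, $Q$ is a vector $l$, and all entries of $S$ have modulus at most $b$. By (3.2), $Y=|l^Tw|$, and $|l_i|Y\le bV$ whenever $w_i\ne0$ and $i\ne m$. Since $w_m=1$,

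$$Y^2\le\sum_i|w_i||l_i|Y\le bV(V-1)+bY.$$

Thus $Y(Y-b)\le bV^2$, which implies the claim. □

**Lemma 3.2.** *If $\theta\le2/3$ and $E$ is $2\times2$, then $Y\le3V+27$.*

*Proof.* Divide $S$ by the off-diagonal entry of $E$. All entries then have modulus at most 1, and the diagonal entries have modulus at most $2/3$. By (3.2),

$$\|Ey\|_\infty\le V,\qquad|y^TEy|=|w^TQy|\le V(V-1)+Y.$$

Let $p\ge q$ be the moduli of the entries of $y$, and put $d=p-q$. We also have

$$\|Ey\|_\infty\ge p-\tfrac23q=\frac{Y+5d}{6},\qquad|y^TEy|\ge2pq-\tfrac23(p^2+q^2)=\frac{Y^2-5d^2}{6}.$$

Suppose that $Y>3V$. The estimates for $Ey$ give $d<Y/5$. Those for $y^TEy$ then give

$$\frac{2Y^2}{15}<V(V-1)+Y<\frac{Y^2}{9}+\frac{2Y}{3}.$$

Hence $Y<30\le3V+27$. □

The following inequality determines the base $\lambda$.

**Lemma 3.3.** *Suppose that $E$ and the next pivot are both $1\times1$ and both precede the terminal block. Let $w_1$ be the first entry of $w$, and put $U=V-|w_1|$. If $V\ge2U$, then*

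$$Y^2\le V\bigl(V+(b-1)U\bigr).\tag{3.3}$$

*Proof.* Normalize as in Lemma 3.1, so that $|A_{ii}|\le1$ and $|A_{ij}|\le b$. The next active matrix is $S'=A-ll^T$. It is nonzero, because $|w_1|\ge U\ge1$. Write its pivot as $S'_{11}=-\rho\ne0$. This pivot is a diagonal entry of largest modulus, so

$$l_i^2=A_{ii}-S'_{ii}\le1+|\rho|\quad\text{for all }i.\tag{3.4}$$

If $\rho<0$, then $l_1^2+|\rho|=A_{11}\le1$. Thus $|l_1|\le1$ and $l_i^2\le2-l_1^2\le(2-|l_1|)^2$. Consequently,

$$Y\le|l_1||w_1|+(2-|l_1|)U=V-(1-|l_1|)(|w_1|-U)\le V,$$

and (3.3) holds.

Now let $\rho>0$, and put $r=\sqrt{1+\rho}$. By (3.4), $Y\le rV$. Applying (3.2) at the next stage gives $(S'w)_1=0$. This relation and $Y=|l^Tw|$ are unaffected by changing the sign of $w$ or of $l$. We may therefore assume

$$w_1\ge U,\qquad Y=l_1w_1+z,\qquad\text{where }z=\sum_{j>1}l_jw_j.$$

From $(S'w)_1=0$ we obtain

$$l_1z+\rho w_1=\sum_{j>1}A_{1j}w_j\le bU.\tag{3.5}$$

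By (3.4), both $(r-l_1)(rU-z)$ and $r(r-l_1)(w_1-U)$ are nonnegative. Their sum is $r^2w_1+l_1z-rY$. Together with (3.5), this yields

$$rY\le w_1+(\rho w_1+l_1z)\le w_1+bU=V+(b-1)U.$$

Multiplying by $Y/r\le V$ proves (3.3). □

We next construct matrices that attain the rate allowed by (3.3). Let $L_n(t)$ be the unit lower triangular matrix of order $n$ with every entry below the diagonal equal to $-t$. Forward substitution gives

$$(L_n(t)^{-1})_{ij}=t(1+t)^{i-j-1}\quad(i>j),\qquad\|L_n(t)^{-1}\|_\infty=(1+t)^{n-1}\quad(t>0).\tag{3.6}$$

**Lemma 3.4.** *Let $1/3\le\theta<1$, $\rho=(b-1)/\lambda$ and $0<t<\lambda-1$. The Bunch–Parlett factorization of*

$$B^{(n)}(t)=L_n(t)\,\mathrm{diag}\bigl(1,-\rho,\rho^2,\ldots,(-\rho)^{n-1}\bigr)\,L_n(t)^T$$

*meets no ties, and returns $P=I$ and $L=L_n(t)$.*

*Proof.* We have $0<\rho<1$, since $b-1\le2<\lambda$. By (3.1), $\xi=t^2/(1+\rho)$ lies in $(0,1)$. Number rows and columns from zero. Summing a geometric series gives

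$$B_{ii}=\xi+(1-\xi)(-\rho)^i,\qquad B_{ij}=\xi-(\xi+t)(-\rho)^i\quad(j>i).$$

Thus $B_{00}=1$ and $|B_{ii}|<1$ for $i\ge1$. Moreover, $|B_{0j}|=t<\sqrt{1+\rho}<b$ for $j\ge1$, and

$$|B_{ij}|\le\xi+(\xi+t)\rho<1+\lambda\rho=b\qquad(j>i\ge1).$$

The rule must therefore select $B_{00}$. The Schur complement is $-\rho B^{(n-1)}(t)$. The rule is invariant under multiplication by a nonzero scalar, so induction completes the proof. □

**Theorem 3.5.** *If $1/3\le\theta\le2/3$ and $n\ge2$, then*

$$\tfrac15\lambda^n<\Lambda_n(\theta)\le6\lambda^n.$$

*The corresponding supremum of $\|L^{-1}\|_\infty$ lies between $\lambda^{n-1}$ and $10\lambda^{n-1}$.*

*Proof.* Let $t\to\lambda-1$ in Lemma 3.4 and use (3.6). This gives both lower bounds, since $2<\lambda<3$ implies $(\lambda-1)\lambda^{n-2}>\lambda^n/5$.

For the upper bounds, fix the row $v^T$ as above. For a stage that starts $k$ indices before the terminal block, let $V_k$ be the $l_1$ norm of the trailing part of $v$ at that stage. We prove by induction that

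$$V_k\le10\lambda^k-9.\tag{3.7}$$

We have $V_0=1$ and, if $V_1$ is defined, $V_1\le1+b\le4$. For $k\ge2$ there are three cases.

(i) *The pivot is $2\times2$.* By Lemma 3.2,

$$V_k\le4V_{k-2}+27\le40\lambda^{k-2}-9.\tag{3.8}$$

This implies (3.7), because $\lambda>2$.

(ii) *The pivot is $1\times1$, and either the next pivot is $2\times2$ or $V_{k-1}<2V_{k-2}$.* Then $V_{k-1}\le20\lambda^{k-2}-9$. This follows from (3.8) at the next stage in the first situation, and from the induction hypothesis in the second. Lemma 3.1, (3.1) and $b\le9\sqrt b$ give

$$V_k\le(1+\sqrt b)(20\lambda^{k-2}-9)+b\le10\lambda^k-9.$$

(iii) *Both pivots are $1\times1$ and $V_{k-1}\ge2V_{k-2}$.* Lemma 3.3 and (3.1) give

$$\begin{aligned}V_k&\le V_{k-1}+\sqrt{V_{k-1}\bigl(V_{k-1}+(b-1)V_{k-2}\bigr)}\\&\le10\lambda^{k-1}-9+10\lambda^{k-1}\sqrt{1+(b-1)/\lambda}=10\lambda^k-9.\end{aligned}$$

This proves (3.7). Row $m$ of $L^{-1}$ therefore has $l_1$ norm at most $10\lambda^{m-1}$, and

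$$\|L^{-1}\|^2\le100\sum_{m=1}^n\lambda^{2m-2}\le\frac{100\lambda^{2n}}{\lambda^2-1}\le36\lambda^{2n}.\qquad\square$$

Although $\lambda(\theta)\to2$ as $\theta\to1$, raising the threshold does not recover the base 2.

**Proposition 3.6.** *For every $\theta\in(0,1)$ and every even $n$, some symmetric matrix has a Bunch–Parlett factor with $\|L^{-1}\|_\infty\ge2.05^{\,n-2}$.*

*Proof.* Since $2.05^2\cdot0.05<1/4$, Lemma 3.4 applies with threshold $4/5$ and $t=1.05$. Every smaller threshold selects the same pivots. This settles the case $\theta\le4/5$.

For $\theta>4/5$, put

$$E=\begin{pmatrix}-0.8&1\\1&-0.8\end{pmatrix},\qquad h=\begin{pmatrix}2\\1.3\end{pmatrix},$$

so that $Eh=(-0.3,0.96)^T$ and $h^TEh=0.648$. Let $L$ have $2\times2$ identity blocks on its diagonal, with every row below each block equal to $-h^T$. Let $B=L\,\mathrm{diag}(E,\sigma E,\sigma^2E,\ldots)L^T$. After scaling, each Schur complement in the natural order has the form

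$$\begin{pmatrix}E&-Eh\mathbf1^T\\-\mathbf1h^TE&0.648\,\mathbf1\mathbf1^T+O(\sigma)\end{pmatrix},$$

where $\mathbf1$ is the vector of ones. For small $\sigma>0$, we have $\mu_1=0.8$, and $\mu_0=1$ is attained only in $E$. The rule therefore returns $L$. Back substitution for the last row of $L^{-1}$ gives $y=Vh$ at each earlier stage. That row has $l_1$ norm $4.3^{\,n/2-1}\ge2.05^{\,n-2}$. □

**Remark 3.7.** Since $1+2/(1-\theta_0)=(1+1/\theta_0)^2$, the multiplier bounds alone give $\|L^{-1}\|_\infty\le(1+1/\theta_0)^{n-1}$, with base $2.5615\ldots$. The bounded Bunch–Kaufman rule [2] has the same multiplier bounds. It accepts the leading diagonal entry whenever its modulus is at least $\theta_0$ times that of every other entry in its column. It therefore returns $L_n(1/\theta_0)$ for $B=L_n(1/\theta_0)L_n(1/\theta_0)^T$, and attains this bound. By Theorem 3.5, the worst cases of the two rules differ by an exponential factor.

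## 4. Complexity Analysis

From now on $\theta=\theta_0$, so that $\lambda^2=4.513\ldots$. The parameters $\eta,\gamma,\alpha,\nu,M$ are fixed. We use a normalized form of the hypotheses of [17].

**Assumption 4.1.** *(i) $f$ is twice continuously differentiable, and $\|\nabla^2f\|\le1$ on $R^n$.*

*(ii) The set $\{x:f(x)\le f(x_0)\}$ is bounded, and $f(x_0)-\inf f\le1$.*

*(iii) The matrices $B_k$ are symmetric, and $\|B_k\|\le1$.*

The upper bound follows the usual sufficient decrease argument for nonmonotone methods [6, 10, 17], with the constants in (1.2) made explicit.

**Lemma 4.2.** *If Assumption 4.1 holds and every $L_k$ satisfies (1.2), then the number of iterations of Algorithm 2.1 is at most*

$$(M+1)\left(1+\frac{10c_2^2c_4^2}{\min\{\eta,\alpha\gamma\}\,\epsilon^2}\right).$$

*Proof.* Put $\omega=c_4^2\ge1$ and $\bar\tau=1/(5\omega)$. Then $\|D_k\|\le\omega$ and $\Delta_k\ge\|\widehat g_k\|/\omega$. For $0<\tau\le\bar\tau$, the time $t=t(\tau)$ satisfies $\tau\le t\le1/(4\omega)$. By (2.2),

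$$\|\Gamma_k(\tau)+t\widehat g_k\|\le\omega t^2\|\widehat g_k\|\le\tfrac14t\|\widehat g_k\|.$$

In particular, $\|\Gamma_k(\tau)\|<\Delta_k$, so $\tau_k>\bar\tau$. Since $\|\delta_k\|^2\le\omega\|\Gamma_k\|^2$, both $f(x_k+\delta_k(\tau))$ and $\widehat q_k(\Gamma_k(\tau))$ are at most

$$f(x_k)+\widehat g_k^T\Gamma_k(\tau)+\frac\omega2\|\Gamma_k(\tau)\|^2\le f(x_k)-\Bigl(\frac34-\frac{25}{128}\Bigr)t\|\widehat g_k\|^2\le f(x_k)-\frac\tau2\|\widehat g_k\|^2.$$

The model decreases along the path, so the denominator of $r_k$ is at least $\bar\tau\|\widehat g_k\|^2/2$. Also, (2.3) holds for all $\tau\le\bar\tau$, so backtracking returns $\tau_k^*>\alpha\bar\tau$. Using $1-e^{-\alpha\bar\tau}\ge\alpha\bar\tau/2$ and $\|\widehat g_k\|>\epsilon/c_2$, we obtain in either case

$$f_{l(k)}-f(x_{k+1})\ge\zeta:=\frac{\min\{\eta,\alpha\gamma\}\,\epsilon^2}{10c_2^2c_4^2}.$$

Hence $f_{l(k)}$ is nonincreasing, and $f_{l(k+M+1)}\le f_{l(k)}-\zeta$ whenever these iterates exist. Its total decrease is at most one, which proves the lemma. □

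For the lower bound, we force a zigzag between the extreme eigendirections of the preconditioner. This is the classical mechanism of slow steepest descent [1]. Here it must also survive the adaptive radius, the nonmonotone test and the use of exact Hessians.

Fix an even convex function $\Phi\in C^\infty(R)$ such that $\Phi''=1$ outside a bounded interval and

$$\Phi'=1\ \text{ near }1,\qquad\Phi'\ge\frac{2(M+2)}{1-\alpha}\ \text{ on }[2-\alpha,\infty).\tag{4.1}$$

Let $H\ge1$ bound $\Phi''$ and $|\Phi'''|$. Both $\Phi$ and $H$ depend only on $\alpha$ and $M$.

**Lemma 4.3.** *Let $B$ be an indefinite matrix whose Bunch–Parlett factorization meets no ties and has $P=I$. Put $\kappa=\|L\|\,\|L^{-1}\|$, and suppose that*

$$0<\epsilon\le1/10,\qquad4H\le K\le\tfrac\alpha2\|L^{-1}\|^2.$$

*Then there are $f\in C^\infty(R^n)$ and $x_0$, satisfying Assumption 4.1 with $B_k=\nabla^2f(x_k)$, for which Algorithm 2.1 performs at least $\alpha\kappa^2/(16K\epsilon^2)$ iterations. The Hessian of $f$ has Lipschitz constant at most $\max\{1,2H\kappa/(K^2\epsilon)\}$.*

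*Proof.* We first construct a convex function $F$ and a zigzag on it. We then add a small multiple of $x^TBx$, which makes the algorithm follow that zigzag.

*1) The step length.* The extreme eigenvalues of $W=(LL^T)^{-1}$ are $\omega_1=\|L^{-1}\|^2$ and $\omega_2=\omega_1/\kappa^2$. Choose an orthonormal eigenbasis $p_1,\ldots,p_n$ in which $p_1,p_2$ correspond to $\omega_1,\omega_2$.

Put $\tau^{(j)}=\alpha^j/(1+\nu)$, $t_j=t(\tau^{(j)})$ and $T_j=\omega_1t_j$. Then

$$t_0=1/\nu\ge1,\qquad\tfrac\alpha2\min\{1,t_j\}\le t_{j+1}\le\alpha t_j.$$

Let $J$ be the last index with $T_J\ge K$, and write $T=T_J$. Since $t_{J+1}<K/\omega_1\le\alpha/2$, we have $t_J<1$. Hence

$$J\ge1,\qquad K\le T<2K/\alpha,\qquad T<\omega_1\le\kappa^2.\tag{4.2}$$

*2) The function $F$.* Set

$$a=\frac{2\epsilon}{\kappa},\qquad s=\frac{Ta}{2},\qquad h=\frac{2\epsilon T}{\kappa^2},\qquad\ell=\frac1{4\epsilon},\qquad\varphi(z)=as\,\Phi(z/s).$$

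Then $0\le\varphi''\le2H/T\le1/2$ and $|\varphi'''|\le Ha/s^2\le2H\kappa/(K^2\epsilon)$.

Choose $\psi,\chi\in C^\infty(R)$ with second derivatives in $[0,1/2]$ and third derivatives in $[-1,1]$, such that

- $\psi'=-2\epsilon$ near $[0,\ell]$, and $\psi''=1/2$ outside $[-1,\ell+1]$;
- $\chi=0$ near $0$, and $\chi''=1/2$ outside $[-1,1]$.

Define

$$F(x)=\varphi(p_1^Tx)+\psi(p_2^Tx)+\sum_{i=3}^n\chi(p_i^Tx).$$

This function is convex, grows quadratically at infinity, and satisfies $\|\nabla^2F\|\le1/2$. Because it is separable in orthonormal coordinates, its Hessian has the Lipschitz constant stated in the lemma. Put

$$N=\lfloor\ell/h\rfloor,\qquad\bar x_k=(-1)^ksp_1+khp_2\quad(0\le k\le N).$$

The Hessian of $F$ vanishes near each $\bar x_k$. Moreover,

$$\bar g_k:=\nabla F(\bar x_k)=(-1)^kap_1-2\epsilon p_2,\qquad\|L^{-1}\bar g_k\|^2=2\omega_1a^2.$$

By (4.2), $\varphi(s)-\varphi(0)\le as\le2\epsilon^2$. Also $\psi(0)-\min\psi\le2\epsilon(\ell+1)+4\epsilon^2$. Therefore

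$$F(\bar x_0)-\min F\le\tfrac12+2\epsilon+6\epsilon^2<1.\tag{4.3}$$

*3) The trial points.* For $k<N$, let $F_{l(k)}$ be the reference value of Step 1 for $F$ and the sequence $\bar x_k$. Consider

$$\bar x_{k,j}=\bar x_k-t_jW\bar g_k=(-1)^k(s-T_ja)p_1+\Bigl(kh+\frac{2\epsilon T_j}{\kappa^2}\Bigr)p_2.$$

We have $\bar x_{k,J}=\bar x_{k+1}$ and $F(\bar x_k)-F(\bar x_{k+1})=2\epsilon h=Ta^2$. Since $\gamma<1/2$ and $1-e^{-\tau}\le t(\tau)$,

$$F_{l(k)}-F(\bar x_{k,J})\ge Ta^2>2\gamma Ta^2\ge\gamma\bigl(1-e^{-\tau^{(J)}}\bigr)\|L^{-1}\bar g_k\|^2.\tag{4.4}$$

For $j<J$, we have $|p_1^T\bar x_{k,j}|=s+d$, where

$$d=(T_j-T)a\ge(1-\alpha)T_ja\ge2(1-\alpha)s.$$

Applying (4.1) to $\varphi'$ on $[s+d/2,s+d]$ gives

$$\varphi(s+d)-\varphi(s)\ge\frac{(M+2)ad}{1-\alpha}\ge(M+2)T_ja^2.$$

By convexity, the term $\psi$ decreases by at most $T_ja^2$ between $\bar x_k$ and $\bar x_{k,j}$. Finally, $F_{l(k)}-F(\bar x_k)\le MTa^2\le MT_ja^2$. Thus

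$$F(\bar x_{k,j})>F_{l(k)}\qquad(0\le j<J).\tag{4.5}$$

*4) The perturbation.* Let $f_\sigma(x)=F(x)+\frac\sigma2x^TBx$ and $x_0=\bar x_0$. For small $\sigma>0$, these functions are uniformly coercive, so $\min f_\sigma\to\min F$ as $\sigma\to0$. By (4.3), Assumption 4.1 holds with exact Hessians for all small $\sigma>0$. The Lipschitz constant of the Hessian is unchanged.

Let $x_k(\sigma)$ be the iterates of Algorithm 2.1 on $f_\sigma$. We show by induction that $x_k(\sigma)\to\bar x_k$ as $\sigma\to0^+$, for $0\le k\le N$.

Suppose this holds up to some $k<N$. For small $\sigma$, the algorithm has not stopped, because $\|\bar g_i\|>2\epsilon$ for all $i$. Since $\nabla^2F$ vanishes near $\bar x_k$, we have $B_k=\sigma B$ exactly. Therefore $P_k=I$, $L_k=L$ and $D_k=\sigma D$. As $D$ is indefinite, $\Delta_k=\|\widehat g_k\|/\nu$.

By (2.2), $\Gamma_k(\tau)\to-t(\tau)L^{-1}\bar g_k$ locally uniformly on $[0,1)$. The norm of this limit is strictly increasing and equals $\lim\Delta_k$ at $\tau^{(0)}$. It follows that $\tau_k\to\tau^{(0)}$, and that

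$$x_k(\sigma)+\delta_k(\alpha^j\tau_k)\to\bar x_{k,j}\qquad(0\le j\le J).$$

The strict inequalities (4.4) and (4.5) therefore persist for small $\sigma$. By (4.5) with $j=0$, the numerator of $r_k$ is negative, while its denominator is positive. The algorithm thus backtracks. It rejects every $j<J$ by (4.5) and accepts $j=J$ by (4.4). This completes the induction.

Only finitely many conditions are involved, so one sufficiently small $\sigma>0$ satisfies all of them and gives $\|g_k\|>\epsilon$ for $0\le k\le N$. For $f=f_\sigma$, the number of iterations is at least

$$N+1>\frac{\ell}{h}=\frac{\kappa^2}{8T\epsilon^2}>\frac{\alpha\kappa^2}{16K\epsilon^2}.\qquad\square$$

**Theorem 4.4.** *There are positive constants $n_0,C_1,C_2,C_3$, depending only on $\eta,\gamma,\alpha,M$, such that the following statements hold for $n\ge n_0$ and $0<\epsilon\le1/10$.*

*(a) The largest number $\mathcal N(n,\epsilon)$ of iterations of Algorithm 2.1 under Assumption 4.1 satisfies*

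$$C_1n^2\lambda^{2n}\epsilon^{-2}\le\mathcal N(n,\epsilon)\le C_2n^2\lambda^{2n}\epsilon^{-2}.$$

*The lower bound holds for a $C^\infty$ function with $B_k=\nabla^2f(x_k)$, under every tie-breaking rule.*

*(b) If also $\epsilon\ge\lambda^{-2n}$, there is a problem satisfying Assumption 4.1, with a 1-Lipschitz Hessian and $B_k=\nabla^2f(x_k)$, on which the algorithm performs at least $C_3(n\lambda^n/\epsilon)^{3/2}$ iterations.*

*Proof.* By Theorem 3.5, we may take $c_2=3n$ and $c_4=6\lambda^n$ in Lemma 4.2. This gives the upper bound.

For the lower bounds, take the indefinite matrix $B^{(n)}(t)$ of Lemma 3.4. Choose $t\in(1,\lambda-1)$ so close to $\lambda-1$ that $\|L^{-1}\|\ge\lambda^n/5$. For $n\ge6$,

$$\|L\|\ge\frac{|\mathbf1^TL\mathbf1|}{n}=\frac{t(n-1)}2-1\ge\frac n4.$$

Hence $n\lambda^n/20\le\kappa\le18n\lambda^n$. For large $n$, Lemma 4.3 applies with $K=4H$ and proves (a).

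For (b), take $K=4H\sqrt{\kappa/\epsilon}$. For large $n$,

$$4H\le K\le4H\sqrt{18n\lambda^{3n}}\le\frac{\alpha\lambda^{2n}}{50}\le\frac\alpha2\|L^{-1}\|^2.$$

Also $2H\kappa/(K^2\epsilon)\le1$. Lemma 4.3 therefore gives a function with a 1-Lipschitz Hessian that requires at least $\alpha(\kappa/\epsilon)^{3/2}/(64H)$ iterations. □

**Remark 4.5.** The proof of Lemma 4.2 also applies when (2.1) is replaced by a spectral decomposition, as in [3]. Then $c_2=c_4=1$, and the bound is $O(\epsilon^{-2})$ independently of $n$. The whole factor $n^2\lambda^{2n}$ is thus due to the preconditioner.

## 5. Conclusions

For thresholds in $[1/3,2/3]$, the inverse Bunch–Parlett factor has worst-case norm $\Theta(\lambda^n)$, where $\lambda^2(\lambda-2)=1/\theta-1$. For the standard threshold and under Assumption 4.1, the convergence theorem of [17] can be strengthened to an $O(n^2\lambda^{2n}\epsilon^{-2})$ iteration bound, and this order cannot be improved. The examples are worst-case constructions that depend on $n$ and $\epsilon$, and they do not describe typical performance. We have not determined the exact base for thresholds outside $[1/3,2/3]$, and we do not claim that the bound in Theorem 4.4(b) is sharp.
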